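\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}

\newcommand\jw{j\omega}
\newcommand\CC{\mathbb{C}}
\newcommand\Rb{\bar{\mathbb{R}}}
\newcommand\DD{\mathcal{D}}
\newcommand\GG{\mathcal{G}}
\newcommand\HH{\mathcal{H}}
\newcommand\rlinf{\mathcal{RL}_\infty}
\newcommand\rhinf{\mathcal{RH}_\infty}
\newcommand\mm{{m\times m}}
\newcommand\sg{\mathrm{SG}}
\newcommand\sh{\mathrm{Sh}}
\newcommand\hmar{\mathrm{hm}}
\newcommand\gof{P\,\#\,C}
\newcommand\goft{P_T\,\#\,C}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\abs[1]{\lvert#1\rvert}
\newcommand{\tbt}[4]{\begin{bmatrix}#1&#2\\#3&#4\end{bmatrix}}
\newcommand{\tbo}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}
\newcommand{\stbt}[4]{\left[\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right]}
\DeclareMathOperator{\wno}{wno}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
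\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}
\renewcommand{\theenumi}{\textup{(\roman{enumi})}}
\renewcommand{\labelenumi}{\theenumi}

\title{\LARGE\bf Exact Dominance Analysis under Shell Separation:\\
An Eigenloci Formula and a Hyperbolic Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dominance, that is, the number of open right half-plane poles, of a feedback loop of two square real-rational proper systems without imaginary-axis poles. If the Davis--Wielandt shell of one system and the inverse shell of the other are disjoint at each frequency, we show that the closed-loop dominance is given exactly by the open-loop dominances and the eigenloci of the two systems taken separately. No sweep over a loop gain is needed. The smallest hyperbolic distance between the shells is the exact margin against stable and stably invertible similarity transformations of one system, measured by the logarithm of their condition number. Below the margin the dominance is constant. Beyond it the dominance is unbounded, provided that the nominal loop is well-posed and has no imaginary-axis pole. The results extend to networks under a blockwise separation condition, and they contain the scaled graph dominance theorem of Chen, Chaffey and Sepulchre as a special case.
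\end{abstract}

\section{Introduction}

The number of unstable modes of a feedback system says more than whether the system is stable. Dominance theory \cite{Forni:19} takes this number as its object, with switches and oscillators in view. A linear time-invariant (LTI) system without imaginary-axis poles is $p$-dominant if $p$ of its poles have positive real part. For a scalar loop, the Nyquist plot gives both the closed-loop dominance and a margin for it \cite{Padoan:19}.

This paper is concerned with obtaining \emph{an exact count and an exact margin} for multi-input multi-output (MIMO) loops from plots of the individual components. The generalized Nyquist criterion \cite{Desoer:80} is exact, but it uses the eigenloci of the product $PC$. The eigenloci of $P$ and of $C$ cannot in general replace them.

\begin{example}\label{ex:intro}
Let $P(s)=\frac{1}{s+1}\stbt{0}{2}{0}{0}$ and $C=\stbt{0}{0}{1}{0}$. Then $\det(I-PC)=\frac{s-1}{s+1}$, and the positive feedback loop is $1$-dominant. Exchanging the two channels of $P$ changes neither its poles nor its eigenloci, yet it makes the loop stable.
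\end{example}

Chen, Chaffey and Sepulchre \cite{Chen:25} approached MIMO dominance through a frequency-wise version $\sg$ of the scaled graph \cite{Ryu:22,Chaffey:23}. Their main theorem \cite[Th.~2]{Chen:25} concerns a $p_1$-dominant $P$ and a $p_2$-dominant $C$ without unstable pole-zero cancellation. It states that the loop is $(p_1+p_2)$-dominant if
\begin{equation}\label{eq:old}
\sg(\tau P(\jw))\cap\sg^\dagger(C(\jw))=\emptyset
\end{equation}
for all $\omega\in[-\infty,\infty]$ and all $\tau\in(0,1]$.

The scaled graph is a projection of the three-dimensional Davis--Wielandt shell \cite{Wielandt:55,Davis:68}. Disjointness of two shells characterizes nonsingularity under all unitary similarities \cite{Li:08,Lestas:12,Zhang:25}. Zhang, Yang, Ringh and Qiu \cite{Zhang:25} showed that it is the least conservative of a large family of graphical conditions. Their stability tests either impose separation on the whole closed right half-plane, or impose it on the Nyquist contour together with a homotopy that forces a winding number to vanish. Zhang, Zhao, Braun and Chen \cite{Zhang:26} obtained exact matrix conditions, and sufficient stability conditions, for uncertainties bounded by planar regions. Networks have been treated with rotated scaled graphs \cite{Yang:26} and with quadratic constraints that exclude encirclements \cite{Liu:26,Hallinan:26}. Converse results, which deduce multipliers from robust stability, appear in \cite{Ringh:22}. A homotopy in $\tau$ excludes every loop in which feedback changes the number of unstable poles. It also excludes loops whose dominance is only conditional, in the sense that it changes when the gain is lowered.

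In this paper, we assume shell separation at the nominal gain $\tau=1$ only. For square systems without imaginary-axis poles, we prove that the closed-loop dominance is then determined by $p_1$, $p_2$ and the eigenloci of $P$ and of $C$, whether or not it equals $p_1+p_2$. We next identify the hyperbolic distance between the shells as the exact margin against dynamic changes of the channel coordinates of $P$. In particular, if the shells of a $p$-dominant loop meet at a single frequency, then almost unitary changes of coordinates produce arbitrarily many unstable poles while the eigenloci and the open-loop dominances stay fixed. Finally, $P$ may consist of several components coupled through $C$. The separation condition is then blockwise, the count uses the eigenloci of the components together with $C$, and no separating scalar multipliers need exist.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:matrix} develops the matrix results, and Section~\ref{sec:system} introduces their frequency-wise counterparts. Section~\ref{sec:main} contains the main theorem and its consequences, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

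\emph{Notation}: We write $\CC_+$ and $\bar\CC_+$ for the open and closed right half-planes, and $\Rb=[-\infty,\infty]$. The real-rational proper matrices with no pole on $j\mathbb{R}$ form $\rlinf^\mm$, and those with no pole in $\bar\CC_+$ form $\rhinf^\mm$. Norms are Euclidean or spectral, and $\kappa(X)=\norm{X}\norm{X^{-1}}$. Eigenvalues $\lambda_i(\cdot)$ are listed with multiplicity. If $f:\Rb\to\CC\setminus\{0\}$ is continuous and $f(-\infty)=f(\infty)$, then $\wno f$ is its number of clockwise turns about the origin as $\omega$ increases. Transfer functions are evaluated at $\jw$ for this purpose. A minimum or infimum over the empty set is $\infty$.

\section{Feedback Dominance and Problem Formulation}\label{sec:problem}

\subsection{Definitions}

We adopt the definitions of \cite{Chen:25}. Poles are counted with their McMillan multiplicities.

\begin{definition}
A system in $\rlinf^\mm$ is \emph{$p$-dominant} if it has $p$ poles in $\CC_+$. The positive feedback system $\gof$ is \emph{well-posed} if $I-P(\infty)C(\infty)$ is invertible. It is \emph{$p$-dominant} if, in addition, $\stbt{I}{-C}{-P}{I}^{-1}$ is a $p$-dominant element of $\rlinf^{2m\times2m}$.
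\end{definition}

The following form of the Nyquist criterion is standard. We include its proof to show that cancellations between $P$ and $C$ play no role.

\begin{lemma}\label{lem:nyquist}
Let $P,C\in\rlinf^\mm$ be $p_1$- and $p_2$-dominant. Then $\gof$ is $p$-dominant for some $p$ if and only if $\det(I-P(\jw)C(\jw))\neq0$ for all $\omega\in\Rb$. In this case
\[
p=p_1+p_2+\wno\det(I-PC),
\]
and $\det(I-PC)$ has at most $p$ zeros in $\CC_+$.
\end{lemma}
\begin{proof}
Take minimal realizations of $P$ and $C$, with characteristic polynomials $\chi_P$ and $\chi_C$. Side by side they form a minimal realization of $\stbt{I}{-C}{-P}{I}$. If the loop is well-posed, the usual realization of the inverse is also minimal, and its characteristic polynomial is a nonzero constant times $\chi_P\chi_C\det(I-PC)$. The claims follow from this and the argument principle.
\end{proof}

\subsection{Problem Formulation}

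Fix a partition $m=m_1+\dots+m_N$. Let $\DD\subset\CC^\mm$ be the space of matrices that are block diagonal for it, and partition vectors $y=(y_1,\dots,y_N)$ accordingly. Throughout,
\[
P=\diag(P_1,\dots,P_N),\qquad P_k\in\rlinf^{m_k\times m_k},
\]
while $C\in\rlinf^\mm$ has no structure. The case $N=1$ is the setting of \cite{Chen:25}. For $N\geq2$, the loop is a network of $N$ components with interconnection $C$.

Example~\ref{ex:intro} shows that the eigenloci do not record how the channels of a component are aligned with the rest of the loop. We describe an error in this alignment as follows.

\begin{definition}
A \emph{misalignment} is a $\DD$-valued $T\in\rhinf^\mm$ with $T^{-1}\in\rhinf^\mm$. We write
\[
\kappa(T)\coloneqq\norm{T}_\infty\norm{T^{-1}}_\infty,\qquad P_T\coloneqq T^{-1}PT.
\]
\end{definition}

Since $T$ is analytic and invertible on $\bar\CC_+$, each component of $P_T$ has the same dominance and the same eigenloci as the corresponding component of $P$.

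\begin{problem}\label{problem}
Find a graphical condition under which the eigenloci of the components, together with $C$ and the dominance of $P$, determine the dominance of $\gof$. Find the largest bound on $\kappa(T)$ under which $\goft$ keeps this dominance.
\end{problem}

\section{The Shell of Matrices}\label{sec:matrix}

Let $\mathbb{H}=\CC\times[0,\infty)$. To an input $u\neq0$ and an output $y$ in $\CC^n$ we assign the point
\[
\xi(u,y)\coloneqq(z,h)\in\mathbb{H},\quad z=\frac{u^*y}{\norm{u}^2},\quad h=\frac{\norm{y-zu}}{\norm{u}}.
\]
The \emph{shell} of a block $A_k\in\CC^{m_k\times m_k}$ is
\[
\sh(A_k)\coloneqq\{\xi(x,A_kx)\mid x\neq0\}.
\]
This is the Davis--Wielandt shell drawn in the half-space model of hyperbolic space; see \cite{Davis:68,Lakos:22}. Its usual coordinates are $(z,\abs{z}^2+h^2)$. The shell contains $(\lambda,0)$ for every eigenvalue $\lambda$. The scaled graph $\sg(A_k)$ of \cite{Chen:25} consists of the nonzero images of shell points under
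\begin{equation}\label{eq:project}
(z,h)\mapsto\operatorname{Re}z\pm j\sqrt{(\operatorname{Im}z)^2+h^2}.
\end{equation}

For $A=\diag(A_1,\dots,A_N)\in\DD$, put
\[
\sh(A)\coloneqq\sh(A_1)\times\dots\times\sh(A_N)\subset\mathbb{H}^N.
\]
The \emph{inverse shell} $\sh^\dagger(B)$ of $B\in\CC^\mm$ is the set of $b\in\mathbb{H}^N$ for which there is $y\neq0$ such that, with $u=By$, each $k$ satisfies
\[
u_k\neq0\ \text{and}\ b_k=\xi(u_k,y_k),\qquad\text{or}\qquad u_k=y_k=0.
\]
For $N=1$ this is $\{\xi(By,y)\mid By\neq0\}$, and its image under \eqref{eq:project} is the inverse scaled graph $\sg^\dagger(B)$.

The hyperbolic distance $d$ between $(z,h)$ and $(z',h')$ with $h,h'>0$ is given by
\[
\cosh d=\frac{\abs{z-z'}^2+h^2+h'^2}{2hh'}.
\]
If $hh'=0$, we set $d=0$ when the points coincide and $d=\infty$ otherwise. The next lemma restates the classical relation between this distance and the condition number.

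\begin{lemma}\label{lem:distance}
Let $u,y,u',y'\in\CC^n$ with $u,u'\neq0$. Then $d(\xi(u,y),\xi(u',y'))$ is the minimum of $\ln\kappa(X)$ over all invertible $X$ with $Xu=u'$ and $Xy=y'$.
\end{lemma}
\begin{proof}
Scaling either pair changes neither side, so let $\norm{u}=\norm{u'}=1$. Call the two points $(z,h)$ and $(z',h')$. If $hh'=0$, an invertible $X$ exists only if the points coincide, and then it can be chosen unitary.

Otherwise both pairs span planes. In the orthonormal bases $u,(y-zu)/h$ and $u',(y'-z'u')/h'$, the restriction of $X$ must be
\[
Y=\tbt{1}{z'}{0}{h'}\tbt{1}{z}{0}{h}^{-1}=\tbt{1}{(z'-z)/h}{0}{h'/h}.
\]
We have $\kappa(Y)+\kappa(Y)^{-1}=\tr(Y^*Y)/\abs{\det Y}=2\cosh d$. Hence $\kappa(X)\geq\kappa(Y)=e^d$. Equality is obtained by extending $Y$ with $\norm{Y}$ times an isometry between the orthogonal complements.
\end{proof}

For $A\in\DD$ and $B\in\CC^\mm$, define
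\[
\delta(A,B)\coloneqq\inf_{a\in\sh(A),\,b\in\sh^\dagger(B)}\ \max_k\,d(a_k,b_k).
\]
This distance has an exact algebraic meaning.

\begin{theorem}\label{thm:matrix}
For $A\in\DD$ and $B\in\CC^\mm$, the number $\delta(A,B)$ is the minimum of $\ln\kappa(X)$ over all invertible $X\in\DD$ such that
\begin{equation}\label{eq:singular}
\det(I-X^{-1}AXB)=0.
\end{equation}
Moreover, the following statements are equivalent:
\begin{enumerate}
\item $\sh(A)\cap\sh^\dagger(B)=\emptyset$;
\item $\delta(A,B)>0$;
\item $\det(I-U^*AUB)\neq0$ for all unitary $U\in\DD$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

For $N=1$, the equivalence of (i) and (iii) is the known shell separation condition \cite{Li:08,Lestas:12,Zhang:25}.

We also need a deformation to take the place of $\tau A$. We obtain it by taking $m_k$ copies of the loop and mixing the copies of the $k$th block. Let $\Sigma$ be the unitary \emph{swap} $x\otimes x'\mapsto x'\otimes x$ on $\CC^{m_k}\otimes\CC^{m_k}$.

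\begin{lemma}\label{lem:swap}
Suppose that $\sh(A)\cap\sh^\dagger(B)=\emptyset$, and fix $k$. For a unitary $W$ on $\CC^{m_k}\otimes\CC^{m_k}$, let $A^W$ be $A\otimes I_{m_k}$ with its $k$th block replaced by $W^*(A_k\otimes I_{m_k})W$. Then
\[
\Delta_k(A,B,W)\coloneqq\det\big(I-A^W(B\otimes I_{m_k})\big)\neq0.
\]
Furthermore, $\Delta_k(A,B,I)=\det(I-AB)^{m_k}$ and
\[
\Delta_k(A,B,\Sigma)=\prod_{i=1}^{m_k}\det(I-A^{(i)}B),
\]
where $A^{(i)}$ is $A$ with $A_k$ replaced by $\lambda_i(A_k)I$.
\end{lemma}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

A unitary path from $I$ to $\Sigma$ thus replaces a block by its eigenvalues without passing through a singular loop. The path does not depend on $A$ or $B$, so one path serves all frequencies.

\section{The Shell of MIMO Systems}\label{sec:system}

We say that $P$ and $C$ are \emph{separated} if
\begin{equation}\label{eq:sep}
\sh(P(\jw))\cap\sh^\dagger(C(\jw))=\emptyset\quad\text{for all }\omega\in\Rb.
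\end{equation}

\begin{definition}
The \emph{hyperbolic margin} of $\gof$ is
\[
\hmar(\gof)\coloneqq\inf_{\omega\in\Rb}\delta(P(\jw),C(\jw))\in[0,\infty].
\]
\end{definition}

\begin{proposition}\label{prop:attain}
This infimum is attained. In particular, $P$ and $C$ are separated if and only if $\hmar(\gof)>0$.
\end{proposition}
\begin{proof}
We may assume that the infimum $\eta$ is finite. Choose frequencies $\omega_n$ whose distances $\eta_n<\infty$ tend to $\eta$. By Theorem~\ref{thm:matrix} and scaling, \eqref{eq:singular} holds at $\omega_n$ for some $X_n\in\DD$ with singular values in $[1,e^{\eta_n}]$. A subsequence of $(\omega_n,X_n)$ converges. Its limit satisfies \eqref{eq:singular} with $\kappa(X)\leq e^\eta$, and both claims follow from Theorem~\ref{thm:matrix}.
\end{proof}

We now introduce the curve whose encirclements will be counted. For a multi-index $i=(i_1,\dots,i_N)$ with $1\leq i_k\leq m_k$, put
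\[
\Lambda_i(\omega)\coloneqq\diag\big(\lambda_{i_1}(P_1(\jw))I_{m_1},\dots,\lambda_{i_N}(P_N(\jw))I_{m_N}\big).
\]
The \emph{eigenloci product} is
\begin{equation}\label{eq:Phi}
\Phi(\omega)\coloneqq\prod_i\det\big(I-\Lambda_i(\omega)C(\jw)\big).
\end{equation}
It is symmetric in the eigenvalues of each block. It is therefore a polynomial in the entries of $P(\jw)$ and $C(\jw)$, and no labeling of the eigenloci has to be chosen. For $N=1$,
\begin{equation}\label{eq:Phi1}
\Phi(\omega)=\prod_{i,l=1}^m\big(1-\lambda_i(P(\jw))\lambda_l(C(\jw))\big).
\end{equation}
In this case $\wno\Phi$ counts the encirclements of the point ``$1$'' by the $m^2$ products of an eigenlocus of $P$ with an eigenlocus of $C$, taken together.

\section{Main Results}\label{sec:main}

This section solves Problem~\ref{problem}. We then show in what sense separation is necessary, recover the theorem of \cite{Chen:25}, and compare the result with multiplier tests.

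\subsection{An Exact Dominance Theorem}

\begin{theorem}[Shell dominance theorem]\label{thm:main}
Let $P=\diag(P_1,\dots,P_N)\in\rlinf^\mm$ be $p_1$-dominant and let $C\in\rlinf^\mm$ be $p_2$-dominant.
\begin{enumerate}
\item If $P$ and $C$ are separated, then $\Phi$ has no zero on $\Rb$, and $\gof$ is $p$-dominant with
\begin{equation}\label{eq:count}
p=p_1+p_2+\frac{\wno\Phi}{m_1m_2\cdots m_N}.
\end{equation}
\item If $P$ and $C$ are separated, then $\goft$ is $p$-dominant, with the same $p$, for every misalignment $T$ such that $\ln\kappa(T)<\hmar(\gof)$.
\item Suppose that $\gof$ is $p$-dominant for some $p$, with or without separation. For every real $r>\hmar(\gof)$ and every integer $K\geq1$, there is a misalignment $T$ with $\ln\kappa(T)<r$ such that $\goft$ is $q$-dominant for some $q\geq K$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

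For $N=1$, part (i) says that one may multiply the eigenloci of $P$ and $C$ as if they were scalar Nyquist plots, count the encirclements of ``$1$'', and divide by $m$. These products are in general not the eigenloci of $PC$. For $m=1$, part (i) is the Nyquist criterion.

The next example contains two loops to which no test based on the homotopy $\tau P$ applies.

\begin{example}\label{ex:main}
Let $b\in\rlinf$ be a scalar all-pass function with $n_z$ zeros and $n_p$ poles in $\CC_+$. Take $N=1$ and
\[
P(s)=(1-b(s))\tbt{1}{1/2}{0}{1},\qquad C=\tbt{1}{0}{1/2}{1},
\]
so that $p_1=2n_p$ and $p_2=0$. By direct calculation, the shell of $\stbt{z}{w}{0}{z}$ is the sphere of diameter $\abs{w}$ resting on the point $(z,0)$, that is, a horosphere. Two such spheres are disjoint exactly when $\abs{z-z'}^2>\abs{ww'}$, and their hyperbolic distance is then $\ln(\abs{z-z'}^2/\abs{ww'})$. Since $\sh^\dagger(C)=\sh(C^{-1})$, we obtain
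\[
\delta(P(\jw),C)=\ln\frac{4}{\abs{1-b(\jw)}}\geq\ln2.
\]
Here $\Phi=b^4$, so \eqref{eq:count} gives $p=2n_p+2(n_z-n_p)=2n_z$.

First let $b=\frac{s+1}{s-1}$. The plant is $2$-dominant and the loop is stable; its poles are $-(5\pm\sqrt{17})/4$. The margin is $\ln2$, and $T=\diag(1,2)$ indeed places a closed-loop pole at the origin.

Next let $b=\big(\frac{(s-1)(s+6)}{(s+1)(s-6)}\big)^2$. Now $p=p_1+p_2=4$. Since $b(2j)=-1$, the margin is again $\ln2$. However, $I-\tau P(2j)C$ is singular at $\tau=4/(9+\sqrt{17})$. Thus \eqref{eq:old} fails, as does every test that implies nonsingularity for all $\tau\in(0,1]$.
\end{example}

\subsection{Robust Dominance Analysis under Misalignment}

Parts (ii) and (iii) of Theorem~\ref{thm:main} show that $e^{\hmar(\gof)}$ is the exact bound asked for in Problem~\ref{problem}. They also characterize separation itself.

\begin{corollary}\label{cor:iff}
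Let $P$ and $C$ be as in Theorem~\ref{thm:main}, and suppose that $\gof$ is $p$-dominant. The following statements are equivalent:
\begin{enumerate}
\item $P$ and $C$ are separated.
\item For some $\varepsilon>0$, the loop $\goft$ is $p$-dominant for every misalignment with $\kappa(T)<1+\varepsilon$.
\item For some $\varepsilon>0$ and some $K$, no misalignment with $\kappa(T)<1+\varepsilon$ makes $\goft$ $q$-dominant with $q\geq K$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:attain}, (i) means that $\hmar(\gof)>0$. Theorem~\ref{thm:main}(ii) then gives (ii), which implies (iii). If (i) fails, the margin is zero and Theorem~\ref{thm:main}(iii) contradicts (iii).
\end{proof}

Hence no condition that tolerates almost unitary misalignment can certify the dominance of a loop outside \eqref{eq:sep}, or even bound it from above.

\begin{remark}
The dominance margin of \cite{Chen:25} is a Euclidean distance between scaled graphs, minimized over $\omega$ and $\tau$. It is zero for both loops in Example~\ref{ex:main}. The hyperbolic margin measures tolerance to misalignment only, and does not replace gain or phase margins. For instance, it is infinite for a separated scalar loop.
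\end{remark}

\subsection{Specialization to Dominance Preservation}

The problem posed in \cite{Chen:25} is to decide when $p=p_1+p_2$. Under separation it has a complete answer.

\begin{corollary}\label{cor:preserve}
Let $P$ and $C$ be as in Theorem~\ref{thm:main} and separated. Then $\gof$ is $(p_1+p_2)$-dominant if and only if $\wno\Phi=0$. For $N=1$, this holds in particular if
\begin{equation}\label{eq:ray}
\lambda_i(P(\jw))\lambda_l(C(\jw))\notin[1,\infty)
\end{equation}
for all $i,l$ and all $\omega\in\Rb$.
\end{corollary}
\begin{proof}
The first claim follows from \eqref{eq:count}. Under \eqref{eq:ray}, no factor in \eqref{eq:Phi1} lies in $(-\infty,0]$. The sum of the principal logarithms of the factors is then a continuous logarithm of $\Phi$ with equal values at $\pm\infty$.
\end{proof}

Corollary~\ref{cor:preserve} contains \cite[Th.~2]{Chen:25}. Indeed, assume \eqref{eq:old}. A common point of the shells differs from $(0,0)$, and \eqref{eq:project} would map it to a common point of the scaled graphs at $\tau=1$. So \eqref{eq:sep} holds. If eigenvalues $\lambda$ of $P(\jw)$ and $\mu$ of $C(\jw)$ satisfied $\lambda\mu=1/\tau\geq1$, then $\tau\lambda=1/\mu$ would lie in both sets in \eqref{eq:old}. So \eqref{eq:ray} holds. The assumption on cancellations is not used. The same argument covers the weaker test in which the scaled graphs in \eqref{eq:old} are replaced by shells, as in \cite{Zhang:25,Liu:26}, when it is imposed for all $\omega\in\Rb$ on systems in $\rlinf^\mm$.

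\subsection{Links to Scalar Multipliers}

For $N=1$, shell separation is known to correspond to a quadratic constraint with a $2\times2$ multiplier \cite{Lestas:12,Liu:26}. The margin has a similar description.

\begin{proposition}\label{prop:lmi}
Let $N=1$, $A,B\in\CC^\mm$ and $c\geq1$. Then $\delta(A,B)>\ln c$ if and only if there are positive semidefinite $\Pi_1,\Pi_2\in\CC^{2\times2}$ such that
\begin{equation}\label{eq:lmi}
\begin{aligned}
\tbo{I}{A}^*\big((\Pi_1-\Pi_2)\otimes I\big)\tbo{I}{A}&<0,\\
\tbo{B}{I}^*\big((\Pi_1-c^2\Pi_2)\otimes I\big)\tbo{B}{I}&>0.
\end{aligned}
\end{equation}
\end{proposition}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

At each frequency, the distance can therefore be computed by bisection on a linear matrix inequality in eight real unknowns. For $N\geq2$, Theorem~\ref{thm:main} goes beyond scalar multipliers, even if each component has its own. To show this, write
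\[
\Gamma(u,y)\coloneqq\tbt{u^*u}{u^*y}{y^*u}{y^*y}
\]
for the Gram matrix of a pair. It is unchanged when one unitary matrix acts on both vectors. For orthonormal $e_i$ it satisfies
\begin{equation}\label{eq:additive}
\Gamma\Big(\sum_iu^i\otimes e_i,\sum_iy^i\otimes e_i\Big)=\sum_i\Gamma(u^i,y^i).
\end{equation}

\begin{example}
Let $N=2$, $P_1=P_2=\diag(1,-1)$ and
\[
C=\tbt{0}{gE}{E}{0},\quad E=\diag(1,0),\quad g(s)=\frac{1}{2s^2+s+2}.
\]
For unitary $U\in\DD$ we have $\det(I-U^*PUC)=1-gt_1t_2$, where $t_k\in[-1,1]$ is the $(1,1)$ entry of $U_k^*P_kU_k$. The only real values of $g(\jw)$ are $1/2$ and $0$. Hence $P$ and $C$ are separated, and $\Phi=(1-g^2)^2$ gives $p=0$.

Suppose that at $\omega=1$ there were Hermitian $\Theta_1,\Theta_2$ with $\tr(\Theta_k\Gamma(x,P_kx))\leq0$ for all $x$ and $k$, and $\sum_k\tr(\Theta_k\Gamma((C(j)y)_k,y_k))>0$ for all $y\neq0$. By \eqref{eq:additive}, the matrix $I-\hat A(C(j)\otimes I_2)$ would be nonsingular whenever the two diagonal blocks of a block diagonal $\hat A$ are unitarily similar to $P_k\otimes I_2$. The blocks $I_2\otimes\stbt{1}{0}{0}{-1}$ and $I_2\otimes\stbt{0}{1}{1}{0}$ are of this kind, and they give the determinant $1+g(j)^2=0$. So no such multipliers exist. This use of copies is borrowed from the theory of the structured singular value \cite{Bercovici:94}.
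\end{example}

\begin{remark}
We claim no efficient exact test of \eqref{eq:sep} for general $N$. Any sufficient condition for Theorem~\ref{thm:matrix}(iii) may be used to verify it. Tests with full matrix multipliers \cite{Liu:26,Hallinan:26} depend on the channel coordinates, and they are not special cases of Theorem~\ref{thm:main}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We showed that, for square LTI systems without imaginary-axis poles, shell separation at the nominal gain reduces the closed-loop dominance to an encirclement count on the eigenloci of the components. The hyperbolic distance between the shells is the exact margin against misalignment, and beyond it the dominance is unbounded. Open-loop poles on the imaginary axis, which the stability tests of \cite{Zhang:25} allow, are not treated here. We also leave open how far misalignment beyond the margin can lower the dominance.

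\appendix

\emph{Proof of Theorem~\ref{thm:matrix}}:
Suppose that $X\in\DD$ satisfies \eqref{eq:singular}. Choose $y\neq0$ with $Xy=AXBy$, and put $u=By$. Then
\begin{equation}\label{eq:block}
X_ky_k=A_kX_ku_k,\qquad k=1,\dots,N.
\end{equation}
If $u_k=0$, then $y_k=0$, and we choose any $a_k=b_k\in\sh(A_k)$. Otherwise we take $a_k=\xi(X_ku_k,X_ky_k)$ and $b_k=\xi(u_k,y_k)$. Then $a\in\sh(A)$ and $b\in\sh^\dagger(B)$, and Lemma~\ref{lem:distance} gives
\begin{equation}\label{eq:pointbound}
\max_kd(a_k,b_k)\leq\max_k\ln\kappa(X_k)\leq\ln\kappa(X).
\end{equation}

Conversely, let $a\in\sh(A)$ and $b\in\sh^\dagger(B)$ satisfy $r\coloneqq\max_kd(a_k,b_k)<\infty$. Let $b$ arise from $y\neq0$ and $u=By$, and let $a_k=\xi(x_k,A_kx_k)$. If $u_k=y_k=0$, take $X_k=I$. Otherwise Lemma~\ref{lem:distance} provides $X_k$ with $X_ku_k=x_k$, $X_ky_k=A_kx_k$ and $\kappa(X_k)\leq e^r$. Then \eqref{eq:block} holds, and it still holds after each $X_k$ is scaled to have smallest singular value one. The resulting $X\in\DD$ satisfies \eqref{eq:singular} and $\kappa(X)\leq e^r$.

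Thus $\delta(A,B)$ is the infimum of $\ln\kappa(X)$. When finite it is attained, because \eqref{eq:singular} is invariant under scaling and the matrices with singular values in a given interval $[1,c]$ form a compact set.

If the shells meet, then $\delta(A,B)=0$. If $\delta(A,B)=0$, a minimizer is a multiple of a unitary matrix, so (iii) fails. If (iii) fails, then \eqref{eq:pointbound} with $X=U$ shows that the shells meet. \hspace*{\fill}~\QED

\medskip
The proofs of Lemma~\ref{lem:swap} and Proposition~\ref{prop:lmi} use a convexity property of shells; compare \cite{Li:08,Zhang:25}. For a subspace $\GG\subset\CC^n\times\CC^n$, let
\[
S(\GG)\coloneqq\{\Gamma(u,y)\mid(u,y)\in\GG,\ \norm{u}^2+\norm{y}^2=1\}.
\]
This set is compact and connected. It lies in the three-dimensional ball $\mathbb{B}$ of positive semidefinite $2\times2$ matrices of trace one, whose boundary consists of the matrices of rank one.

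\begin{lemma}\label{lem:hull}
Let $\GG,\HH\subset\CC^n\times\CC^n$ have dimension $n$. Then $S(\GG)$ is either convex or the boundary of a solid ellipsoid. If $S(\GG)$ and $S(\HH)$ are disjoint, then so are their convex hulls.
\end{lemma}
\begin{proof}
The set $S(\GG)$ is an affine image of the joint numerical range of three Hermitian $n\times n$ matrices. Such a range is a point for $n=1$, and it is convex for $n\geq3$ \cite{AuYeung:79}. For $n=2$, it is an affine image of the two-dimensional sphere $\{xx^*\mid\norm{x}=1\}$. The image bounds a solid ellipsoid if the affine map is injective, and it is convex otherwise.

Next, $S(\GG)$ meets $\partial\mathbb{B}$. Indeed, write $\GG=\{(Mx,Lx)\mid x\in\CC^n\}$. Some $(\alpha,\beta)\neq0$ satisfies $\det(\alpha M+\beta L)=0$, so some nonzero pair in $\GG$ is linearly dependent. The same holds for $\HH$.

Let $Z\subset\mathbb{B}$ be connected, meet $\partial\mathbb{B}$, and miss $S(\GG)$. Then $Z$ misses $\conv S(\GG)$. This is trivial if $S(\GG)$ is convex. Otherwise $Z$ lies either outside the solid ellipsoid or in its interior, and the interior does not meet $\partial\mathbb{B}$. Apply this first with $Z=S(\HH)$. Then apply it with $\HH$ in place of $\GG$ and $Z=\conv S(\GG)$.
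\end{proof}

\emph{Proof of Lemma~\ref{lem:swap}}:
Close all loops except the $k$th, and let
\[
\mathcal{V}\coloneqq\{y\in\CC^m\mid y_l=A_l(By)_l\ \text{for all}\ l\neq k\}.
\]
Then $\dim\mathcal{V}\geq m_k$. Put $\pi y\coloneqq((By)_k,y_k)$, $\HH\coloneqq\pi\mathcal{V}$ and $\GG\coloneqq\{(x,A_kx)\mid x\in\CC^{m_k}\}$.

Suppose that $y\in\mathcal{V}$ and $\Gamma(\pi y)=\Gamma(x,A_kx)$ for some $x$, possibly zero. Pairs with equal Gram matrices differ by a unitary map, so $y_k=U_k^*A_kU_k(By)_k$ for some unitary $U_k$. Theorem~\ref{thm:matrix}(iii) then forces $y=0$. Consequently, $\pi$ is injective on $\mathcal{V}$, $\GG\cap\HH=\{0\}$, and $S(\GG)\cap S(\HH)=\emptyset$. The first two facts give $\dim\HH=m_k$. By Lemma~\ref{lem:hull}, the convex cones generated by $S(\GG)$ and $S(\HH)$ meet only at zero.

Now let $Y=A^W(B\otimes I)Y$, and write $Y=\sum_iy^i\otimes e_i$. The block rows $l\neq k$ say that each $y^i$ lies in $\mathcal{V}$. Put $v=\sum_i(By^i)_k\otimes e_i$ and $w=\sum_iy^i_k\otimes e_i$. The $k$th block row reads $Ww=(A_k\otimes I)Wv$. Writing $Wv=\sum_ix^i\otimes e_i$ and using \eqref{eq:additive}, we find
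\[
\sum_i\Gamma(\pi y^i)=\Gamma(v,w)=\Gamma(Wv,Ww)=\sum_i\Gamma(x^i,A_kx^i).
\]
This matrix lies in both cones, so it is zero. Hence every $\pi y^i$ is zero, and $Y=0$. This proves that $\Delta_k(A,B,W)\neq0$.

The value at $W=I$ is $\det((I-AB)\otimes I_{m_k})=\det(I-AB)^{m_k}$. At $W=\Sigma$, the $k$th block of $A^W$ is $I\otimes A_k$. Choose a unitary $V$ such that $V^*A_kV$ is triangular. Conjugation by $I_m\otimes V$ fixes $B\otimes I$ and the other blocks. It makes $I-A^\Sigma(B\otimes I)$ block triangular with respect to the second tensor factor, with diagonal blocks $I-A^{(i)}B$. \hspace*{\fill}~\QED

\medskip
\emph{Proof of Theorem~\ref{thm:main}, parts (i) and (ii)}:
For $0\leq k\leq N$, let $P^{i_1\dots i_k}(\omega)$ be $P(\jw)$ with its $l$th block replaced by $\lambda_{i_l}(P_l(\jw))I$ for each $l\leq k$. The shell of $\lambda I$ is the point $(\lambda,0)$. Hence the shell of $P^{i_1\dots i_k}(\omega)$ is contained in $\sh(P(\jw))$ and misses $\sh^\dagger(C(\jw))$. By Theorem~\ref{thm:matrix}, the function
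\[
\Phi_k(\omega)\coloneqq\prod_{i_1,\dots,i_k}\det\big(I-P^{i_1\dots i_k}(\omega)C(\jw)\big)
\]
has no zero on $\Rb$. Note that $\Phi_0=\det(I-PC)$ and $\Phi_N=\Phi$.

Fix $k\geq1$ and a continuous unitary path $W_t$, $t\in[0,1]$, from $I$ to $\Sigma$. Define
\[
\Psi_t(\omega)\coloneqq\prod_{i_1,\dots,i_{k-1}}\Delta_k\big(P^{i_1\dots i_{k-1}}(\omega),C(\jw),W_t\big).
\]
This expression is a symmetric polynomial in the eigenvalues of each $P_l(\jw)$ with $l<k$. It is therefore a polynomial in the entries of $P(\jw)$, $C(\jw)$, $W_t$ and $W_t^*$. So it is continuous in $(t,\omega)$, and $\Psi_t(-\infty)=\Psi_t(\infty)$. By Lemma~\ref{lem:swap}, it never vanishes, $\Psi_0=\Phi_{k-1}^{m_k}$, and $\Psi_1=\Phi_k$. Homotopy invariance yields
\[
\wno\Phi_k=m_k\wno\Phi_{k-1}.
\]
Thus $\wno\Phi=m_1\cdots m_N\wno\det(I-PC)$, and (i) follows from Lemma~\ref{lem:nyquist}.

For (ii), let $U\in\DD$ be unitary and $\omega\in\Rb$. The matrix $X=T(\jw)U$ satisfies $\ln\kappa(X)\leq\ln\kappa(T)<\delta(P(\jw),C(\jw))$. Theorem~\ref{thm:matrix} gives $\det(I-U^*P_T(\jw)UC(\jw))\neq0$, and hence $P_T$ and $C$ are separated. Since $P_T$ has the same dominance and the same eigenloci product as $P$, part (i) gives the same $p$. \hspace*{\fill}~\QED

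\medskip
For part (iii), a complex matrix must be realized as one value of a real, stable and stably invertible system, with almost no increase in the condition number. We compose a path of matrices with a peak function, a device from boundary interpolation in the disk algebra; compare \cite{Globevnik:76}.

\begin{lemma}\label{lem:peak}
Let $X_0\in\DD$ have singular values in $[1,c]$, and let $\omega_0\in(0,\infty)$ and $\varepsilon\in(0,1)$. There is a misalignment $T_0$ with $T_0(\jw_0)=X_0$ and $\kappa(T_0)\leq(c+\varepsilon)/(1-\varepsilon)$.
\end{lemma}
\begin{proof}
Let $\mathcal{K}\subset\DD$ be the set of matrices with singular values in $[1,c]$. It is path connected, by the blockwise singular value decomposition and the connectedness of the unitary groups. By the Weierstrass theorem, there is a $\DD$-valued polynomial $\gamma$ with $\gamma(0)=I$ and $\gamma(1)=X_0$ whose values on $[0,1]$ are within $\varepsilon/4$ of $\mathcal{K}$. Its values are within $\varepsilon/2$ of $\mathcal{K}$ on some open neighborhood $\Omega\subset\CC$ of $[0,1]$.

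Let $\mathbb{D}=\{v\mid\abs{v-1/2}\leq1/2\}$ and $\alpha>0$. The function $1-v^\alpha$ is continuous on $\mathbb{D}$ and analytic inside, and its values are within $\alpha\pi/2$ of $[0,1]$. Take $\alpha$ small, approximate the function uniformly by a polynomial, and correct by a small affine term. This gives a polynomial $\psi$ with $\psi(0)=1$, $\psi(1)=0$ and $\psi(\mathbb{D})\subset\Omega$. Put $G=\gamma\circ\psi-I$, so that $G(0)=X_0-I$ and $G(1)=0$.

For $t>0$, the function $v_t(s)=(s-\jw_0)/(s-\jw_0+t)$ maps $\bar\CC_+\cup\{\infty\}$ into $\mathbb{D}$. The system
\[
F_t(s)\coloneqq I+G(v_t(s))+\overline{G(v_t(\bar s))}
\]
is $\DD$-valued and belongs to $\rhinf^\mm$. If $s\in\bar\CC_+$ and $\operatorname{Im}s\geq0$, then $\abs{1-v_t(\bar s)}\leq t/\omega_0$. The last term of $F_t$ therefore tends to zero uniformly on this quadrant as $t\to0$. In particular, $F_t(\jw_0)\to X_0$.

Since $1$ and $1/(1+\jw_0)$ are linearly independent over $\mathbb{R}$, there are real $E_0,E_1\in\DD$, tending to zero with $t$, such that $T_0=F_t+E_0+E_1/(s+1)$ satisfies $T_0(\jw_0)=X_0$. For small $t$, the values of $T_0$ on the quadrant are within $\varepsilon$ of $\mathcal{K}$. By conjugate symmetry and continuity, the singular values of $T_0(s)$ lie in $[1-\varepsilon,c+\varepsilon]$ on all of $\bar\CC_+\cup\{\infty\}$. The claim follows.
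\end{proof}

\emph{Proof of Theorem~\ref{thm:main}, part (iii)}:
For $X\in\DD$, put
\[
f(X,s)\coloneqq\det\big(X-P(s)XC(s)\big).
\]
For a misalignment $T$ we have $f(T(s),s)=\det T(s)\det(I-P_T(s)C(s))$. By hypothesis and Lemma~\ref{lem:nyquist}, $f(I,\jw)\neq0$ for all $\omega\in\Rb$.

We shall use the following \emph{persistence property}. If $f(X_*,\jw_*)=0$ with $\omega_*\in\Rb$, then for all $s$ near $\jw_*$ on the Riemann sphere there is $X(s)\in\DD$ with $f(X(s),s)=0$, and $X(s)\to X_*$ as $s\to\jw_*$. To see this, consider the polynomial $\zeta\mapsto f(X_*+\zeta(I-X_*),s)$. Its coefficients are continuous at $s=\jw_*$, where it vanishes at $\zeta=0$ but not at $\zeta=1$. Hurwitz's theorem supplies a root that tends to zero.

\emph{Step 1: One zero on the axis.}
The margin is finite, since it is less than $r$. By Proposition~\ref{prop:attain} and Theorem~\ref{thm:matrix}, we have $f(X_*,\jw_*)=0$ for some $\omega_*$ and some invertible $X_*$ with $\kappa(X_*)<e^r$. After conjugation we may assume that $\omega_*\in[0,\infty]$. Persistence gives $\omega_0\in(0,\infty)$ and $X_0$ with $f(X_0,\jw_0)=0$ and $\kappa(X_0)<e^r$. As $f$ is homogeneous in $X$, we may scale $X_0$ to have smallest singular value one.

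Lemma~\ref{lem:peak} yields a misalignment $T_0$ with $T_0(\jw_0)=X_0$ and $\kappa(T_0)<e^r$. Fix $\eta>0$ so that every $\DD$-valued $T\in\rhinf^\mm$ with $\norm{T-T_0}_\infty<2\eta$ is a misalignment with $\kappa(T)<e^r$.

\emph{Step 2: $K$ zeros in $\CC_+$.}
For small $t>0$, let $s_l=\jw_0+lt$ for $l=1,\dots,K$. These points are not poles of $P$ or $C$. By persistence, there are $Y_l\in\DD$ with $f(Y_l,s_l)=0$ and $Y_l-T_0(s_l)\to0$ as $t\to0$. For $R_1,\dots,R_K\in\DD$, the system
\[
E(s)=\sum_{n=1}^K\Big(\frac{tR_n}{s-\jw_0+nt}+\frac{t\overline{R_n}}{s+\jw_0+nt}\Big)
\]
belongs to $\rhinf^\mm$, and $\norm{E}_\infty\leq2\sum_n\norm{R_n}$. Moreover,
\[
E(s_l)=\sum_{n=1}^K\Big(\frac{R_n}{l+n}+\frac{t\overline{R_n}}{2\jw_0+(l+n)t}\Big).
\]
As $t\to0$, the real-linear map $(R_n)\mapsto(E(s_l))$ on $\DD^K$ converges to multiplication by the invertible Cauchy matrix $[1/(l+n)]$. Hence the equations $E(s_l)=Y_l-T_0(s_l)$ have solutions with $R_n\to0$. Fix $t$ so small that $\norm{E}_\infty<\eta$. Then $T_1=T_0+E$ satisfies $f(T_1(s_l),s_l)=0$ for all $l$.

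\emph{Step 3: No zeros on the axis.}
Let
\[
\beta(s)=\prod_{l=1}^K\frac{(s-s_l)(s-\bar s_l)}{(s+s_l)(s+\bar s_l)},\quad T=T_1+\beta\Big(E_0+\frac{E_1}{s+1}\Big),
\]
where $E_0,E_1\in\DD$ are real. These pairs form a real space of dimension $2\nu$, where $\nu=\dim_\CC\DD$. Every choice keeps $f(T(s_l),s_l)=0$. Call a pair \emph{bad at $\omega$} if $f(T(\jw),\jw)=0$, and recall that $f(\cdot,\jw)$ is a nonzero polynomial on $\DD$.

For $\omega\in(0,\infty)$, the map $(E_0,E_1)\mapsto T(\jw)$ is a real-affine bijection onto $\DD$. The pairs that are bad at $\omega$ therefore form a set of real dimension at most $2\nu-2$. So the semialgebraic set of bad triples $(E_0,E_1,\omega)$ has dimension at most $2\nu-1$, and the same bound holds for its projection onto the pairs. For $\omega\in\{0,\infty\}$, the value $T(\jw)$ ranges over all real matrices in $\DD$. A nonzero polynomial cannot vanish on all of them, so these bad pairs also form a set of dimension at most $2\nu-1$.

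We can thus choose a pair with $\norm{E_0}+\norm{E_1}<\eta$ that is not bad at any $\omega\in[0,\infty]$, and by symmetry not at any $\omega\in\Rb$. Then $T$ is a misalignment with $\kappa(T)<e^r$. The function $\det(I-P_TC)$ has no zero on the extended imaginary axis, and it vanishes at $s_1,\dots,s_K\in\CC_+$. By Lemma~\ref{lem:nyquist}, $\goft$ is $q$-dominant with $q\geq K$. \hspace*{\fill}~\QED

\medskip
\emph{Proof of Proposition~\ref{prop:lmi}}:
Let $\GG=\{(x,Ax)\}$ and $\HH=\{(By,y)\}$. By Theorem~\ref{thm:matrix}, $\delta(A,B)\leq\ln c$ if and only if some $X$ with singular values in $[1,c]$ maps a nonzero pair in $\HH$ to a pair in $\GG$. This happens if and only if
\begin{equation}\label{eq:sandwich}
H\leq G\leq c^2H
\end{equation}
for the Gram matrices $G$ and $H$ of some nonzero pairs in $\GG$ and $\HH$. For the ``if'' part, \eqref{eq:sandwich} shows that the linear map between the spans of the two pairs is well defined with singular values in $[1,c]$, and we extend it by an isometry between the orthogonal complements.

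The inequalities \eqref{eq:lmi} hold if and only if
\begin{equation}\label{eq:dual}
\tr\big(\Pi_1^{\mathsf T}(G-H)\big)+\tr\big(\Pi_2^{\mathsf T}(c^2H-G)\big)<0
\end{equation}
for all $G$ and $H$, not both zero, in the convex cones generated by $S(\GG)$ and $S(\HH)$. Since \eqref{eq:dual} excludes \eqref{eq:sandwich}, they imply $\delta(A,B)>\ln c$.

Conversely, let $\delta(A,B)>\ln c$. Then $S(\GG)$ and $S(\HH)$ are disjoint, and by Lemma~\ref{lem:hull} so are their convex hulls. Suppose that \eqref{eq:sandwich} held for nonzero $G$ and $H$ in the two cones, and put $G_t=(1-t)H+tG$. The path $G_t/\tr G_t$ meets the boundary of $\conv S(\HH)$ at some $t$, and the boundary of $\conv S(\GG)$ at some $t'>t$. By Lemma~\ref{lem:hull}, these boundaries lie in $S(\HH)$ and $S(\GG)$. Thus $G_t$ and $G_{t'}$ are Gram matrices of nonzero pairs in $\HH$ and $\GG$. They satisfy $G_t\leq G_{t'}\leq c^2H\leq c^2G_t$, which contradicts $\delta(A,B)>\ln c$.

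Hence the compact convex set of pairs $(G-H,c^2H-G)$, with $G$ and $H$ in the cones and $\tr G+\tr H=1$, contains no pair of positive semidefinite matrices. Strictly separating it from the cone of such pairs gives $\Pi_1,\Pi_2\geq0$ satisfying \eqref{eq:dual}. \hspace*{\fill}~\QED

\begin{thebibliography}{99}

\bibitem{Forni:19} F.~Forni and R.~Sepulchre, ``Differential dissipativity theory for dominance analysis,'' \emph{IEEE Trans. Autom. Control}, vol.~64, 2019.

\bibitem{Padoan:19} A.~Padoan, F.~Forni, and R.~Sepulchre, ``Dominance margins for feedback systems,'' arXiv:1905.13170, 2019.

\bibitem{Desoer:80} C.~A. Desoer and Y.-T. Wang, ``On the generalized Nyquist stability criterion,'' \emph{IEEE Trans. Autom. Control}, vol.~25, 1980.

\bibitem{Chen:25} C.~Chen, T.~Chaffey, and R.~Sepulchre, ``Graphical dominance analysis for linear systems: A frequency-domain approach,'' arXiv:2504.14394, 2025.

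\bibitem{Ryu:22} E.~K. Ryu, R.~Hannah, and W.~Yin, ``Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry,'' \emph{Math. Program.}, vol.~194, 2022.

\bibitem{Chaffey:23} T.~Chaffey, F.~Forni, and R.~Sepulchre, ``Graphical nonlinear system analysis,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.

\bibitem{Wielandt:55} H.~Wielandt, ``On eigenvalues of sums of normal matrices,'' \emph{Pacific J. Math.}, vol.~5, 1955.

\bibitem{Davis:68} C.~Davis, ``The shell of a Hilbert-space operator,'' \emph{Acta Sci. Math. (Szeged)}, vol.~29, 1968.

\bibitem{Li:08} C.-K. Li, Y.-T. Poon, and N.-S. Sze, ``Eigenvalues of the sum of matrices from unitary similarity orbits,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~30, 2008.

\bibitem{Lestas:12} I.~Lestas, ``Large scale heterogeneous networks, the Davis--Wielandt shell, and graph separation,'' \emph{SIAM J. Control Optim.}, vol.~50, 2012.

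\bibitem{Zhang:25} D.~Zhang, X.~Yang, A.~Ringh, and L.~Qiu, ``The phantom of Davis--Wielandt shell: A unified perspective for graphical stability analysis of MIMO LTI systems,'' arXiv:2507.19918, 2025.

\bibitem{Zhang:26} D.~Zhang, D.~Zhao, P.~Braun, and J.~Chen, ``Symmetry is almost all you need: Robust stability with uncertainty induced by symmetric SRG regions,'' arXiv:2604.12960, 2026.

\bibitem{Yang:26} X.~Yang, W.~Chen, and L.~Qiu, ``The $\theta$-symmetric SRG with applications to stability of cactus dynamic networks,'' arXiv:2608.12591, 2026.

\bibitem{Liu:26} X.~Liu, L.~Huang, H.~Chen, and H.~Xin, ``Scalable small-signal stability assessment of power systems based on frequency-domain quadratic constraints,'' arXiv:2609.35424, 2026.

\bibitem{Hallinan:26} L.~Hallinan and I.~Lestas, ``Decentralised plug-and-play stability conditions for AC grids---Part II: Unstable subsystems,'' arXiv:2609.07331, 2026.

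\bibitem{Ringh:22} A.~Ringh, X.~Mao, W.~Chen, L.~Qiu, and S.~Z. Khong, ``Gain and phase type multipliers for feedback robustness,'' arXiv:2203.11837, 2022.

\bibitem{Lakos:22} G.~Lakos, ``On the elliptical range theorems for the Davis--Wielandt shell, the numerical range, and the conformal range,'' arXiv:2211.13145, 2022.

\bibitem{Bercovici:94} H.~Bercovici, C.~Foias, P.~P. Khargonekar, and A.~Tannenbaum, ``On a lifting theorem for the structured singular value,'' \emph{J. Math. Anal. Appl.}, vol.~187, 1994.

\bibitem{AuYeung:79} Y.-H. Au-Yeung and Y.-T. Poon, ``A remark on the convexity and positive definiteness concerning Hermitian matrices,'' \emph{Southeast Asian Bull. Math.}, vol.~3, 1979.

\bibitem{Globevnik:76} J.~Globevnik, ``Analytic extensions of vector-valued functions,'' \emph{Pacific J. Math.}, vol.~63, 1976.

\end{thebibliography}
\end{document}
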